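# THE OPTIMAL GLOBAL COST OF RANDOM VARIATE GENERATION FOR BOUNDED SPECTRUM DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ is available through a black box. Its characteristic function vanishes outside a known interval, and its $k$th absolute moment is at most a known constant $M$. Devroye (1989) showed that for integer $k\ge 3$, $n$ iid variates can be generated with $O(n^{1/(k-1)})$ expected evaluations of $f$. We give an exact generator that needs $O(n^{1/k}/\log n)$ expected evaluations, for every real $k\ge1$. If $M$ exceeds the infimum of the possible moments, this worst-case rate is optimal among all adaptive randomized generators, even those allowed a total variation error of $1/4$. Under the same condition on $M$, generators that evaluate $f$ in a nonrandom order need $\Omega(n^{1/k})$ evaluations, and for $0<k<1$ no exact generator has bounded expected cost over the class. Only evaluations of $f$ are counted.

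## 1. Global cost.

For real $a,k,M>0$, let $\mathcal F=\mathcal F(a,k,M)$ be the class of densities $f$ whose characteristic function vanishes outside $[-a,a]$ and for which $\int|x|^kf(x)\,dx\le M$. We always take the continuous version of $f$. A generator is told $n,a,k,M$ and may ask for $f(x)$ at points of its choice. It is *exact* if, for every $f\in\mathcal F$, it halts with probability one and returns $n$ iid variates with density $f$. Its *global cost* $N$ is the number of values it asks for. Random numbers and all other computations are free. Formally, each action is a measurable function of a random seed and the earlier answers, defined for all possible answers.

This problem is due to Devroye (1989). He combined Nyquist's theorem with the series method and a table of values of $f$ on a fixed grid. His Theorem 4 gives $EN=O(n^{1/(k-1)})$ for integer $k\ge3$. We know of no later improvement and of no lower bound for this class.

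We determine the best possible rate. Let $M_0=M_0(a,k)$ be the infimum of the $k$th absolute moments of densities whose characteristic function vanishes outside $[-a,a]$. The class is empty for $M<M_0$. For $k\ge1$ and $M>M_0$, Theorems 1 and 3 give

$$
\inf_{\text{exact generators}}\ \sup_{f\in\mathcal F}\ EN=\Theta\!\left(\frac{n^{1/k}}{\log n}\right).
$$

With three moments, for example, the cost drops from $n^{1/2}$ to $n^{1/3}/\log n$. For $0<k<1$ and $M>M_0$, the left side is infinite. Theorem 2 shows that the logarithmic gain is out of reach of any generator which, like Devroye's, evaluates $f$ in a nonrandom order.

Two principles lie behind the generator. First, a peak of $f$ at distance $T$ from the origin can be detected from about $\log T$ away, by a probe placed at random. A search of $[-T,T]$ therefore costs about $T/\log T$. Second, a search may overlook a peak without harming exactness. Since $\int f=1$, we can toss a coin that reflects the mass still unaccounted for, and let it decide whether to search again. The lower bound shows that $\log T$ is the true range of detection: beyond it, a tiny bounded spectrum noise masks the peak.

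Related work deals with other classes. Erraqabi et al. (2016) sample smooth densities on a compact set with envelopes that are valid with high probability. Achddou et al. (2019) find the minimax rejection rate, up to logarithmic factors, for Hölder densities on a cube. Chewi et al. (2022) and He and Zhang (2025) prove query lower bounds under smoothness conditions on $\log f$, the latter with a second moment constraint. Lower bounds by hidden bumps go back to Bakhvalov (1959). The difficulty here is that our densities are analytic, so a bump cannot be confined to an interval. Other borrowed tools are credited where they are used.

Our results are asymptotic and concern the global cost only. The constants are large, and we do not analyze the time spent on other operations.

## 2. Bounded spectrum densities.

**2.1. Nyquist's theorem.** Write $\hat h(t)=\int e^{itx}h(x)\,dx$, and call the support of $\hat h$ the spectrum of $h$. Fix a real even function $\psi$ such that $\hat\psi$ is infinitely differentiable, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. Then $\psi$ decreases faster than every power.

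We need the classical oversampled form of Nyquist's theorem. If $v$ is continuous, has spectrum in $[-1,1]$, and is $O(x^{-2})$, then

$$
v(x)=\sum_{j\in\mathbb Z} v(j)\psi(x-j),\qquad \sum_{j\in\mathbb Z} v(j)=\int v. \tag{1}
$$

Indeed, Poisson summation gives $\sum_jv(j)e^{ijt}=\hat v(t)$ for $|t|\le2$. Multiply by $\hat\psi(t)$ for the first identity, and put $t=0$ for the second.

A change of scale leaves $aM^{1/k}$ and $a(M-M_0)^{1/k}$ unchanged, so we may choose $a$ as we please. In §§2 and 3, we take $a=1/40$ and $k\ge1$. There, $C$ denotes constants that depend only on $k$ and $M$. Throughout, $c_k$ and $C_k$ are positive constants that depend only on $k$.

**2.2. Local bounds.**

**LEMMA 1.** *There is a constant $K=K(k,M)\ge1$ such that for all $f\in\mathcal F$, all $x$, and all integers $L\ge0$,*

$$
|f^{(L)}(x)|\le K\,12^{-L}(1+|x|)^{-k},\qquad \sum_{j\in\mathbb Z}(1+|j|)^kf(j)\le K.
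$$

PROOF OF LEMMA 1. Put $\chi(x)=\psi(x/40)/40$. Then $f=f*\chi$, and $\hat\chi$ vanishes outside $[-1/20,1/20]$. Let $p=\lceil k\rceil+2$. The derivatives of $t^L\hat\chi(t)$ of order at most $p$ are bounded by $C(L+1)^p20^{-L}\le C12^{-L}$. By inversion,

$$|\chi^{(L)}(x)|\le C12^{-L}(1+|x|)^{-k-2}.$$

Since $1+|x|\le(1+|z|)(1+|x-z|)$,

$$
(1+|x|)^k|f^{(L)}(x)|\le C12^{-L}\int\frac{(1+|z|)^kf(z)}{(1+|x-z|)^2}\,dz .
$$

As $\int(1+|z|)^kf(z)\,dz\le2^k(1+M)$, the first claim follows. For the second, take $L=0$ and sum over integer $x$. ∎

**LEMMA 2.** *Let $J$ be an interval of length $2L$. Let $P$ be the polynomial of degree less than $L$ that interpolates $f\in\mathcal F$ at integers $x_1<\dots<x_L$ in $J$. Then, for $x\in J$,*

$$
|P(x)|\le16^L\max_if(x_i),\qquad |f(x)-P(x)|\le K2^{-L}\sup_{z\in J}(1+|z|)^{-k}.
$$

PROOF OF LEMMA 2. The absolute values of the Lagrange basis polynomials sum to at most

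$$
\sum_{i=1}^L\frac{(2L)^{L-1}}{(i-1)!\,(L-i)!}=\frac{4^{L-1}L^L}{L!}\le(4e)^L\le16^L.
$$

The interpolation error is at most $\sup_J|f^{(L)}|\,(2L)^L/L!\le(2e)^L\sup_J|f^{(L)}|$. Apply Lemma 1 and $2e/12<1/2$. ∎

**2.3. Detecting peaks.** For integer $t\ge10$, *block* $t$ is the set $[-2^{t+1},-2^t)\cup[2^t,2^{t+1})$. Let $L_t$ be the power of two in $(t/20,t/10]$. Cut block $t$ into half-open intervals of length $2L_t$, called *cells*. There are at most $20\cdot2^t/t$ of them, and each contains $2L_t$ integers.

An integer $j$ in block $t$ is *high* if $f(j)>2^{-(k+1/2)t}$. The next lemma is a discrete inequality of Remez (1936) type.

**LEMMA 3.** *Block $t$ contains at most $K2^{t/2}$ high integers. If $f(x)>2K2^{-(k+1/20)t}$ at some point $x$ of a cell of block $t$, then more than half of the integers in that cell are high.*

PROOF OF LEMMA 3. The first claim follows from the sum in Lemma 1. For the second, suppose that $L_t$ integers of the cell are not high, and interpolate at them. By Lemma 2, everywhere in the cell,

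$$
f(x)\le16^{L_t}2^{-(k+1/2)t}+K2^{-L_t}2^{-kt}\le2^{-kt}\left(2^{-t/10}+K2^{-t/20}\right)\le2K2^{-(k+1/20)t}. \qquad ∎
$$

## 3. A generator based on random probes.

**3.1. The bounding curves.** The generator works in stages $s=s_0,s_0+1,\dots$. Put

$$
s_0=\max\left(20,\left\lceil\frac{\log_2n}{k+1/40}\right\rceil\right),\qquad \alpha=\frac1{120k},\qquad r_s=\lceil(1-\alpha)s\rceil,\qquad \delta_s=2^{-(k+\alpha)s}.
$$

The *core* of stage $s$ is $[-2^{r_s},2^{r_s})$. Each stage is set up at most once, when it is first needed, and is then shared by all $n$ variates.

**Set-up of stage $s$.**

> [TABLE] With $L=\lceil(k+1)r_s\rceil$, evaluate $f(j)$ for all integers $|j|\le2^{r_s}+L$.
>
> [PROBES] FOR every cell of every block $t$ with $r_s\le t<s$:
>
> &emsp;Evaluate $f$ at $\lceil k+1\rceil(s-t)$ independent uniform integers of the cell.
>
> &emsp;IF one of them is high THEN mark the cell.
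>
> NOTE: marks are never removed.

Since $r_s\ge s/2$ and $\sum_{i\ge1}i2^{-i}=2$, there are at most $80\lceil k+1\rceil2^s/s$ probes. The table has $O(2^{(1-\alpha)s})$ entries. Thus

$$
\text{the set-up of stage } s \text{ costs at most } C_k2^s/s. \tag{2}
$$

We now define two known functions $\ell_s$ and $u_s$. On each interval $[j,j+1)$ of the core, let $P$ interpolate $f$ at $j,\dots,j+L-1$, and set

$$
\ell_s=\max\left(0,\,P-K2^{-(k+1)r_s}\right),\qquad u_s=P+K2^{-(k+1)r_s}.
$$

By Lemma 2, $\ell_s\le f\le u_s$ on the core. Outside the core, set $\ell_s=0$, and on block $t$ set

$$
u_s=\begin{cases}2K2^{-kt}&\text{on cells marked by stage } s,\\ 2K2^{-(k+1/20)t}&\text{on all other cells.}\end{cases}
$$

The curve $u_s$ need not dominate $f$ on unmarked cells.

**LEMMA 4.** *Whatever the outcome of the probes,*

*(a) $\ell_s\le\min(f,u_s)$, and $\min(f,u_s)$ increases to $f$ as $s\to\infty$;*

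*(b) $\eta_s:=\int(u_s-\ell_s)\le C2^{-(k-19/20)r_s}$;*

*(c) $1-\int\ell_s\le C2^{-kr_s}$.*

*Furthermore, averaging over the probes,*

*(d) $E\int(f-u_s)_+\le\nu_s:=\int f(x)\min(1,|x|/2^s)^{k+1}\,dx$.*

PROOF OF LEMMA 4. The cores increase to the whole line. On the core of stage $s$ we have $\min(f,u_s)=f$, and outside it we have $u_s\ge u_{s-1}$. This gives (a).

The core contributes at most $4K2^{-kr_s}$ to $\eta_s$. By Lemma 3, block $t$ has at most $K2^{t/2}$ marked cells, each of length at most $t/5$. It therefore contributes at most

$$
2^{t+1}\cdot2K2^{-(k+1/20)t}+K2^{t/2}\cdot\frac t5\cdot2K2^{-kt}\le C2^{-(k-19/20)t}.
$$

Summing over $t\ge r_s$ gives (b). The mass of $f$ outside the core is at most $M2^{-kr_s}$, which gives (c).

For (d), we show that $P(f(x)>u_s(x))\le\min(1,|x|/2^s)^{k+1}$. This is clear in the core and for $|x|\ge2^s$. Let $x$ lie in block $t$ with $r_s\le t<s$. By Lemma 1, $f\le u_s$ on marked cells. Hence $f(x)>u_s(x)$ requires that the cell of $x$ is unmarked and, by Lemma 3, that more than half of its integers are high. All probes of stage $s$ in such a cell miss with probability at most $2^{-(k+1)(s-t)}\le(|x|/2^s)^{k+1}$. ∎

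**3.2. A coin for the missing mass.** Define

$$
h_{s_0}=(1-\delta_{s_0})\ell_{s_0},\qquad h_s=(1-\delta_s)\min(f,u_s)\quad(s>s_0),
$$

$$
\rho_s=1-\int h_s,\qquad \sigma_s=1-(1-\delta_s)\int\ell_s .
$$

By Lemma 4, $h_s$ increases to $f$, and

$$
\delta_s\le\rho_s\le\sigma_s\le C2^{-kr_s}. \tag{3}
$$

We know $\sigma_s$, but for $s>s_0$ we do not know $\rho_s$. We therefore use a Bernoulli factory (Keane and O'Brien 1994; Nacu and Peres 2005), in the following form. A $p$-coin is one that shows heads with probability $p$.

> *Huber (2016, Theorem 1).* Let $A>1$ and $0<\epsilon<1$ be known, and let $p$ be unknown with $Ap\le1-\epsilon$. Then an $Ap$-coin can be simulated exactly, using on average at most $9.5A/\epsilon$ tosses of a $p$-coin.

The same bound holds for $0<A\le1$: toss the $p$-coin with probability $A$, and report tails otherwise.

**LEMMA 5.** *For $s>s_0$, once stage $s$ is set up, a $(\rho_s/\sigma_s)$-coin can be tossed with at most $361\,\eta_s/\delta_s$ expected evaluations of $f$.*

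PROOF OF LEMMA 5. Draw a uniform point between the graphs of $\ell_s$ and $u_s$, and test whether it lies under the graph of $f$. This costs one evaluation and yields a $p$-coin with $p=\eta_s^{-1}\int(\min(f,u_s)-\ell_s)$. By (3),

$$
z:=1-\frac{\rho_s}{\sigma_s}=\frac{(1-\delta_s)\eta_s}{\sigma_s}\,p\le1-\frac{\delta_s}{\sigma_s}.
$$

The factory with $A=(1-\delta_s)\eta_s/(2\sigma_s)$ and $\epsilon=1/2$ gives a $(z/2)$-coin at expected cost at most $9.5\eta_s/\sigma_s$. The factory with $A=2$ and $\epsilon=\delta_s/(2\sigma_s)$ turns on average at most $38\sigma_s/\delta_s$ tosses of that coin into a $z$-coin. By Wald's equation, the two bounds multiply. Finally, exchange heads and tails. ∎

**3.3. The generator.** For $s>s_0$, let

$$
D_s=\{(x,y):(1-\delta_{s-1})\ell_{s-1}(x)<y\le u_s(x)\}.
$$

This known region contains the region between $h_{s-1}$ and $h_s$. Since $\int u_s\le1+\eta_s$, its area satisfies

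$$
V_s=\int u_s-(1-\sigma_{s-1})\le\eta_s+\sigma_{s-1}. \tag{4}
$$

Each stage is a race between returning a variate and moving on, in the manner of the Bernoulli race of Dughmi et al. (2017). After setting up stage $s_0$, we run the following procedure $n$ times.

**The probing method.**

> With probability $1-\sigma_{s_0}$, RETURN a variate with density proportional to $\ell_{s_0}$.
>
> $s\leftarrow s_0+1$
>
> REPEAT
>
> &emsp;Set up stage $s$ if this has not been done yet.
>
> &emsp;Generate a uniform $[0,1]$ random variate $U$.
>
> &emsp;IF $U\le V_s/(V_s+\sigma_s)$
>
> &emsp;&emsp;THEN generate $(X,Y)$ uniformly in $D_s$ and evaluate $f(X)$.
>
> &emsp;&emsp;&emsp;IF $h_{s-1}(X)<Y\le h_s(X)$ THEN RETURN $X$
>
> &emsp;&emsp;ELSE toss a $(\rho_s/\sigma_s)$-coin. IF heads THEN $s\leftarrow s+1$
>
> UNTIL False

The single value $f(X)$ determines both $h_{s-1}(X)$ and $h_s(X)$.

**3.4. Analysis of performance.** The global cost has two parts: the evaluations made inside the loop, and those made in the set-ups. The first part turns out to be negligible.

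**THEOREM 1.** *Let $a>0$ and $k\ge1$ be real, and let $\mathcal F(a,k,M)$ be nonempty. The probing method is exact, and*

$$
\limsup_{n\to\infty}\ \frac{\log n}{n^{1/k}}\ \sup_{f\in\mathcal F}EN\le C_k\,aM^{1/k}.
$$

*For each fixed $f\in\mathcal F$, we also have $EN=o(n^{1/k}/\log n)$.*

PROOF OF THEOREM 1. Imagine that the probe positions of all stages are drawn in advance, and condition on them. All the curves are then fixed, and the outputs of the $n$ runs are independent.

*Exactness.* One iteration in stage $s$ returns a variate with subdensity $(h_s-h_{s-1})/(V_s+\sigma_s)$, and it moves on with probability $\rho_s/(V_s+\sigma_s)$. It thus ends the stage with probability $\rho_{s-1}/(V_s+\sigma_s)>0$. A run that enters stage $s$ consequently returns there with subdensity $(h_s-h_{s-1})/\rho_{s-1}$, and moves on with probability $\rho_s/\rho_{s-1}$.

Since $\sigma_{s_0}=\rho_{s_0}$, induction shows that a run enters stage $s$ with probability $\rho_{s-1}$. This tends to zero by (3), so the run halts with probability one. Its output has density

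$$h_{s_0}+\sum_{s>s_0}(h_s-h_{s-1})=f.$$

The conditional law of the $n$ outputs is therefore the desired product law, whatever the probes.

*Evaluations inside the loop.* A run makes on average $\rho_{s-1}\cdot(V_s+\sigma_s)/\rho_{s-1}=V_s+\sigma_s$ iterations in stage $s$. By Wald's equation and Lemma 5, they cost at most $V_s+361\sigma_s\eta_s/\delta_s$ on average. By Lemma 4(b), (3) and (4), this is at most

$$
C\,2^{-(2k-19/20)r_s}\,2^{(k+\alpha)s}\le C\,2^{(-k+19/20+\alpha(2k+1/20))s}\le C\,2^{(1-k-1/40)s}.
$$

The last step uses $\alpha(2k+1/20)\le3k\alpha=1/40$. Summing over $s>s_0$ and over the $n$ runs gives

$$Cn2^{(1-k-1/40)s_0}=O\big(n^{1/(k+1/40)}\big)=o\big(n^{1/k}/\log n\big),$$

uniformly over $\mathcal F$.

*Evaluations in the set-ups.* We now average over the probes as well. For $s>s_0$, stage $s+1$ is set up with probability at most $nE\rho_s$, and $E\rho_s\le\delta_s+\nu_s$ by Lemma 4(d). Splitting the sum at $2^s=|x|$ shows that

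$$\sum_s2^{ks}\min(1,|x|/2^s)^{k+1}\le4|x|^k.$$

Hence $\sum_s2^{ks}\nu_s\le4M$. Define

$$
\Sigma(s_1)=\sum_{s\ge s_1}2^{ks}(\delta_s+\nu_s).
$$

As $s_1\to\infty$, we have $\Sigma(s_1)\le4M+o(1)$ uniformly over $\mathcal F$, and $\Sigma(s_1)\to0$ for each fixed $f$.

Fix $\zeta>0$, and choose $s_1$ with $\zeta n^{1/k}\le2^{s_1}<2\zeta n^{1/k}$. For large $n$ we have $s_1>s_0$. Since $k\ge1$, the sequence $2^{(1-k)s}/s$ decreases. By (2), the expected cost of all set-ups is at most

$$
C_k\sum_{s=s_0}^{s_1}\frac{2^s}s+C_k\,n\sum_{s\ge s_1}\frac{2^s}{s}(\delta_s+\nu_s)\le C_k\left(\zeta+\zeta^{1-k}\,\Sigma(s_1)\right)\frac{n^{1/k}}{s_1}.
$$

Here $s_1\sim(\log_2n)/k$. The choice $\zeta=M^{1/k}$ gives the uniform bound for $a=1/40$, and scaling gives it for all $a$. For fixed $f$, let $n\to\infty$ and then $\zeta\to0$. ∎

## 4. Lower bounds.

In this section $k>0$ is arbitrary, $M>M_0$, and we scale so that $a=2$. A generator is *approximate* if, for every $f\in\mathcal F$, it halts with probability one and the joint law of its output is within total variation distance $1/4$ of that of $n$ iid variates with density $f$. In particular, exact generators are approximate.

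**4.1. Blind spots.** We first show that few evaluation points leave most of the line unobserved. The dimension count is in the spirit of Landau (1967).

For $\tau>0$, consider the real $L^2$ functions with spectrum in $[-\tau,\tau]$. Each such function satisfies $h(y)=\langle h,\kappa_y\rangle$, where

$$\kappa_y(x)=\frac{\sin\tau(x-y)}{\pi(x-y)},\qquad \|\kappa_y\|^2=\frac{\tau}{\pi}.$$

For a finite set $\Lambda$, let $\Pi$ be the orthogonal projection onto the span of $\{\kappa_x:x\in\Lambda\}$. We say that $\Lambda$ is *$\tau$-blind at $y$* if $\|\Pi\kappa_y\|^2\le\tau/(2\pi)$. This property is inherited by subsets of $\Lambda$.

**LEMMA 6.** *The set of $y$ at which $\Lambda$ is not $\tau$-blind has measure at most $2\pi|\Lambda|/\tau$. If $\Lambda$ is $\tau$-blind at $y$, there is a real $g\in L^2$ with spectrum in $[-\tau,\tau]$ such that $g=0$ on $\Lambda$, $g(y)=1$, $|g|\le\sqrt2$ and $|g'|\le\tau$.*

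PROOF OF LEMMA 6. For an orthonormal basis $(e_i)$ of the span, $\|\Pi\kappa_y\|^2=\sum_ie_i(y)^2$. This integrates to at most $|\Lambda|$, and Markov's inequality gives the first claim.

If $\Lambda$ is blind at $y$, then $h=\kappa_y-\Pi\kappa_y$ vanishes on $\Lambda$, and $h(y)=\|h\|^2\ge\tau/(2\pi)$. Take $g=h/h(y)$, so that $\|g\|^2\le2\pi/\tau$. The Cauchy–Schwarz inequality in the inversion formula gives $g^2\le\|g\|^2\tau/\pi\le2$ and $(g')^2\le\|g\|^2\tau^3/(3\pi)\le\tau^2$. ∎

For an integer $q\ge9$, let $B$ be the density proportional to $\big(\sin(x/4q)/(x/4q)\big)^{2q}$. Its spectrum lies in $[-1/2,1/2]$. The displayed power is at least $1/2$ on $[-1,1]$, so the normalizing factor is at most one. Hence

$$
B\le D^2\le D,\qquad\text{where } D(x)=\min\big(1,(4q/|x|)^q\big)\ \text{ and }\ \int D\le16q.
$$

A bump placed at a blind spot agrees on $\Lambda$ with an exponentially small function of integral zero.

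**LEMMA 7.** *Let $\tau=1/(16q)$, and let $\Lambda$ be $\tau$-blind at $y$. There is a real continuous function $v$ with spectrum in $[-1,1]$ such that*

$$
v(x)=B(x-y)\ \ (x\in\Lambda),\qquad \int v=0,\qquad |v(x)|\le2^{-q}D(x-y)\ \ (x\in\mathbb R).
$$

PROOF OF LEMMA 7. With $g$ from Lemma 6, put $v_0(x)=B(x-y)(1-g(x))^q$. Its spectrum lies in $[-1,1]$, since $1/2+q\tau<1$. It equals $B(x-y)$ on $\Lambda$, and

$$
|v_0(x)|\le D(x-y)^2(\tau|x-y|)^q\le(4q\tau)^qD(x-y)=4^{-q}D(x-y).
$$

Thus $\lambda=\int v_0$ satisfies $|\lambda|\le16q4^{-q}\le1/2$. The function

$$v(x)=\frac{v_0(x)-\lambda B(x-y)}{1-\lambda}$$

has the first two properties. It is bounded in absolute value by $34q4^{-q}D(x-y)\le2^{-q}D(x-y)$. ∎

**4.2. The test densities.** Let $w$ be the convolution of the densities proportional to $(1+|x|)^{-k-2}$ and to $\psi(x/4)^2$. It has spectrum in $[-1,1]$ and a finite $k$th absolute moment, and it is at least a positive multiple of $(1+|x|)^{-k-2}$.

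Fix $M_1\in(M_0,M)$. Take a density with spectrum in $[-2,2]$ and moment less than $M_1$, and mix it with a little of $w$. This gives a density

$$
f_0\in\mathcal F(2,k,M_1)\quad\text{with}\quad f_0(x)\ge c(1+|x|)^{-k-2}\ \text{ for some } c>0.
$$

From here on, $C$, $O(\cdot)$ and $o(\cdot)$ may depend on $k,M,M_1,f_0$, but not on the generator. For large $T$, put

$$
\epsilon=(M-M_1)(3T)^{-k},\qquad I=\{y:T\le|y|\le2T\}.
$$

We treat two cases together.

A. The generator is approximate, $n\to\infty$, and $T$ is defined by $\epsilon=1/n$. Put $\gamma=1/8$.

B. The generator is exact, $n=1$, and $T\to\infty$. Put $\gamma=\epsilon/2$.

Let $\mathcal E$ be the event that the generator halts and some output is at least $T/2$. A *test density at $y\in I$* is a function

$$
f=(1-\epsilon)f_0+\epsilon b+Z,
$$

where $b$ is a density, $b$ and $Z$ have spectrum in $[-2,2]$, and

$$
\int Z=0,\qquad |Z|\le\frac CTf_0,\qquad \int_{|x-y|>T/4}(1+|x-y|)^kb(x)\,dx=o(1). \tag{5}
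$$

The bounds in (5) are understood to hold uniformly over the functions considered.

**LEMMA 8.** *For large $T$, all test densities belong to $\mathcal F$. In cases A and B, if $f_+$ and $f_-$ are test densities at a positive and a negative point respectively, then $P_{f_+}(\mathcal E)-P_{f_-}(\mathcal E)\ge\gamma$ for large $T$.*

PROOF OF LEMMA 8. For large $T$, we have $f\ge\epsilon b\ge0$ and $\int f=1$. Since $|x|\le2T(1+|x-y|)$, condition (5) gives $\int|x|^kb\le(9T/4)^k+o(T^k)$. The $k$th absolute moment of $f$ is therefore at most

$$(1+C/T)M_1+(M-M_1)\big((3/4)^k+o(1)\big)<M.$$

Since $f_0$ has a finite $k$th moment, $\int_{T/2}^\infty f_0=o(\epsilon)$. The mass of $[T/2,\infty)$ is thus at least $\epsilon(1-o(1))$ under $f_+$, and is $o(\epsilon)$ under $f_-$. This settles case B. In case A, the difference of the probabilities is at least $1-e^{-1}-2\cdot\frac14-o(1)$, which exceeds $1/8$ for large $T$. ∎

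**4.3. Evaluations in a nonrandom order.** Call a generator *ordered* if its $i$th evaluation point is a function of the earlier answers alone. The seed may still determine when it stops and what it returns. The table method of Devroye (1989) is ordered.

**THEOREM 2.** *Let $a,k>0$ and $M>M_0(a,k)$. Every sequence of ordered approximate generators satisfies*

$$
\liminf_{n\to\infty}\ n^{-1/k}\sup_{f\in\mathcal F}EN\ge c_k\,a(M-M_0)^{1/k}.
$$

PROOF OF THEOREM 2. Consider case A, and put $m=\lfloor T/16\rfloor$. Let $\Lambda$ consist of the first $m$ points in the order when the answers are values of $(1-\epsilon)f_0$. Since $4\pi m<T$, Lemma 6 with $\tau=1/2$ supplies blind spots $y_+\in[T,2T]$ and $y_-\in[-2T,-T]$, with corresponding functions $g_\pm$.

Let $b_\pm$ be the density proportional to $g_\pm(x)^2w(x-y_\pm)$. Its spectrum lies in $[-2,2]$. We have $g_\pm^2\le2$ everywhere, and $g_\pm\ge1/2$ within distance one of $y_\pm$. Hence $b_\pm(x)\le Cw(x-y_\pm)$, and (5) holds with $Z=0$.

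The test densities $f_\pm=(1-\epsilon)f_0+\epsilon b_\pm$ both equal $(1-\epsilon)f_0$ on $\Lambda$. With a common seed, the two runs coincide unless more than $m$ values are requested. By Lemma 8, this has probability at least $1/8$, so $\sup_fEN\ge m/8$. Substitute $T=((M-M_1)n)^{1/k}/3$ and let $M_1\downarrow M_0$. ∎

**4.4. Masking a bump.** Against random evaluation points, a bump cannot be made to vanish wherever it is examined. We cover its tails with noise instead. Conditioning a Gaussian prior on adaptively chosen linear measurements is a standard device (Traub, Wasilkowski and Woźniakowski 1988). Xia and Yuan (2026) use Gaussian fields against adaptive queries in optimization. What makes the device work here is Lemma 7.

Put

$$
q=\lceil(3k+8)\log_2T\rceil,\qquad \tau=\frac1{16q},\qquad m=\left\lfloor\frac T{32\pi q}\right\rfloor,\qquad \omega_j=T^{-k-2}(1+|j|)^{-k-4}.
$$

Let $\xi_j$, $j\in\mathbb Z$, be iid standard normal and independent of the seed. Define

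$$
z_j(x)=\omega_j\big(\psi(x-j)-\psi(x)\big),\qquad Z(x)=\sum_j\xi_jz_j(x)=\langle z(x),\xi\rangle.
$$

Almost surely the series converges uniformly and in $L^1$. So $Z$ has spectrum in $[-2,2]$ and integral zero. With $W=\sum_j|\xi_j|(1+|j|)^{-2}$, the decay of $\psi$ gives

$$
|Z(x)|\le CT^{-k-2}\,W\,(1+|x|)^{-k-2}.
$$

Thus $|Z|\le Cf_0/T$ on the event $\Omega=\{W\le T^{k+1}\}$. By Markov's inequality, $P(\Omega^c)=O(T^{-k-1})$. Now set

$$
F_*=(1-\epsilon)f_0+Z,\qquad F_y=F_*+\epsilon B(\cdot-y)\quad(y\in I).
$$

For large $T$ we have $T/4\ge8q$, and

$$\int_{|x|>8q}(1+|x|)^kB(x)\,dx\le\int_{|x|>8q}(2|x|)^k(4q/|x|)^{2q}\,dx=O(q^{k+1}4^{-q}).$$

Hence, on $\Omega$, $F_y$ is a test density at $y$. The function $F_*$ is not a density, but we may still feed its values to the generator. Write $P_*$ and $P_y$ for probabilities, over the seed and $\xi$, when the answers come from $F_*$ and $F_y$ respectively.

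The *$y$-run* is the run of the generator, interrupted at the first request that either is the $(m+1)$st or would make the set of evaluation points cease to be $\tau$-blind at $y$. That request is not answered. The *record* of the $y$-run consists of the seed and the answers received.

**LEMMA 9.** *Uniformly over $y\in I$ and over all generators, the laws of the record of the $y$-run under $P_*$ and $P_y$ are within total variation distance $O(T^{-k-1})$.*

PROOF OF LEMMA 9. Let $\Lambda$ be $\tau$-blind at $y$. Take $v$ from Lemma 7, and put $\theta_j=\epsilon v(j)/\omega_j$. By (1) and $\int v=0$, we have $\langle z(x),\theta\rangle=\epsilon v(x)$ for all $x$. In particular,

$$
\langle z(x),\theta\rangle=\epsilon B(x-y)\qquad(x\in\Lambda). \tag{6}
$$

For large $T$ and $|j|>4T$, we have $D(j-y)\le(8q/|j|)^q\le(T/|j|)^{k+6}$. For the other $j$ we use $D\le1$. Therefore

$$
\|\theta\|_2\le T^{k+2}\,2^{-q}\sum_j(1+|j|)^{k+4}D(j-y)\le CT^{2k+7}2^{-q}\le CT^{-k-1}. \tag{7}
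$$

Now fix the seed, and let $x_1,x_2,\dots$ be the points answered in the $y$-run. Each is a function of the earlier answers. In $\ell^2$, write

$$z(x_i)=\sum_{l<i}a_{il}\,z(x_l)+z_i^\perp,$$

where $z_i^\perp$ is orthogonal to $z(x_1),\dots,z(x_{i-1})$. Given the earlier answers, the part of $\xi$ orthogonal to these vectors is still standard Gaussian. This follows by induction on $i$, since each direction is chosen before the corresponding component of $\xi$ is observed.

Under both $P_*$ and $P_y$, the $i$th answer is thus conditionally normal with variance $\|z_i^\perp\|^2$. The two conditional means differ by

$$
d_i=\epsilon B(x_i-y)-\sum_{l<i}a_{il}\,\epsilon B(x_l-y).
$$

For any record, the set $\Lambda$ of all answered points is $\tau$-blind at $y$. With the corresponding $\theta$, equation (6) gives $d_i=\langle z_i^\perp,\theta\rangle$ for all $i$. If $z_i^\perp=0$, the two conditional laws therefore coincide. For the remaining $i$, Bessel's inequality and (7) give

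$$
\sum_i\frac{d_i^2}{\|z_i^\perp\|^2}\le\|\theta\|_2^2\le CT^{-2k-2}.
$$

By the chain rule, the Kullback–Leibler divergence between the two laws of the record is half the expectation of this sum. Pinsker's inequality completes the proof. ∎

**4.5. Arbitrary generators.**

**THEOREM 3.** *Let $a,k>0$ and $M>M_0(a,k)$. Every sequence of approximate generators satisfies*

$$
\liminf_{n\to\infty}\ \frac{\log n}{n^{1/k}}\ \sup_{f\in\mathcal F}EN\ge c_k\,a(M-M_0)^{1/k}.
$$

*If $k<1$, then every exact generator has $\sup_{f\in\mathcal F}EN=\infty$, for every $n\ge1$.*

PROOF OF THEOREM 3. Let $\Delta=O(T^{-k-1})$ bound both $P(\Omega^c)$ and the distance in Lemma 9. In cases A and B alike, $\Delta=o(\gamma)$.

We first show that interruptions cannot be too rare. Let $\beta_y$ be the $P_*$-probability that the $y$-run is interrupted. Let $p_*$ be the $P_*$-probability that the generator halts after at most $m$ evaluations and $\mathcal E$ occurs. A $y$-run that is not interrupted is the complete run. By Lemma 9,

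$$
p_*-\beta_y-2\Delta\le P_y(\mathcal E\cap\Omega)\le p_*+\beta_y+\Delta .
$$

For $y\in[T,2T]$, apply Lemma 8 to $F_y$ and $F_{-y}$ for each $\xi$ in $\Omega$. This gives

$$P_y(\mathcal E\cap\Omega)-P_{-y}(\mathcal E\cap\Omega)\ge\gamma(1-\Delta).$$

Hence $\beta_y+\beta_{-y}\ge\gamma-4\Delta$. The average $\bar\beta$ of $\beta_y$ over $I$ therefore satisfies

$$
\bar\beta\ge\gamma/2-2\Delta. \tag{8}
$$

Next we relate interruptions to cost. Run the generator on $F_*$, and let $N_*$ be the smaller of $m$ and the number of its evaluations. Let $N_y$ be the number of answers received in the $y$-run. By Lemma 6, the fraction of $y\in I$ at which the first $N_*$ points are not $\tau$-blind is at most

$$
\frac{32\pi qN_*}{2T}\le\frac{N_*}{2m}.
$$

If $N_*<m$, only these $y$-runs are interrupted. So in all cases the fraction of interrupted $y$-runs is at most $N_*/m$, and $\bar\beta\le E_*N_*/m$.

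Moreover, $N_y=N_*$ for at least half of all $y\in I$. The average of $E_*N_y$ over $I$ is thus at least $E_*N_*/2\ge m\bar\beta/2$. By (8), some $y\in I$ has

$$E_*N_y\ge m(\gamma/4-\Delta).$$

Since $0\le N_y\le m$, Lemma 9 transfers this bound to $P_y$. On $\Omega$, the function $F_y$ belongs to $\mathcal F$. For large $T$, we conclude that

$$
\sup_{f\in\mathcal F}EN\ge E_y(N_yI_\Omega)\ge E_*N_y-2m\Delta\ge m\left(\frac\gamma4-3\Delta\right)\ge\frac{m\gamma}5, \tag{9}
$$

where $I_\Omega$ is the indicator of $\Omega$.

In case A, we have $\gamma=1/8$, $T=((M-M_1)n)^{1/k}/3$ and $m\sim T/(32\pi(3k+8)\log_2T)$. Substituting in (9) and letting $M_1\downarrow M_0$ proves the first claim.

For the second claim, we may discard all outputs but the first, which puts us in case B. The right side of (9) is then of order $T^{1-k}/\log T$. For $k<1$, this tends to infinity with $T$. ∎

For $k\ge1$ and $M>M_0$, Theorems 1 and 3 match up to a factor independent of $n$. When $M\ge2M_0$, they also give the correct dependence $aM^{1/k}$ of the leading term, up to a factor that depends only on $k$. Allowing a total variation error of $1/4$ does not change this order.
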